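# OPTIMAL SOBOLEV EMBEDDINGS INTO NON-SOLID ORLICZ SPACES FOR PLANAR AND DIRECTIONAL $\nabla_2$-ENERGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a Young function of the whole $m\times n$ gradient matrix, $n\ge2$, and let $\Omega$ be $\mathbb R^n$ or a bounded open set. We ask for which Young functions $Q$ on $\mathbb R^m$ the inequality $\|u\|_{L^Q}\le C\|Du\|_{L^M}$ holds for all compactly supported $u$ vanishing outside $\Omega$. Suppose that $M$ satisfies the $\nabla_2$-condition, and that either $n=2$ or $M$ is directional, i.e. its sublevel sets are cut out, up to a uniform factor, by rank-one functionals. We prove that there is a smallest Orlicz target, which is in general non-solid. If $M$ also satisfies the $\Delta_2$-condition, we compute this target by a volume formula on $\mathbb R^n$ and by a ball-packing formula on bounded sets. For all $m\ge2$ and $n\ge3$ both formulas fail for some non-directional $M$. On bounded sets we deduce a growth condition under which $\int g(x,u)\,dx$ is Lipschitz on balls of the energy space and has integrally representable generalized gradients. For convex even $g=g(u)$ this condition is also necessary.

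2020 *Mathematics Subject Classification*: Primary 46E35, 46E30; Secondary 49J52, 35R70.

*Key words and phrases*: non-solid Orlicz space, Sobolev embedding, optimal target, anisotropic system, generalized gradient, Dirichlet differential inclusion.

## Introduction

This paper determines the smallest Orlicz space containing the vector functions $u\colon\mathbb R^n\to\mathbb R^m$ of finite energy $\int M(Du)\,dx$ with zero boundary values (Theorems 3.1–3.2 and Corollary 3.3). The Young function $M$ satisfies the $\nabla_2$-condition, and the explicit formulas need the $\Delta_2$-condition as well. For $n=2$ nothing else is assumed. For $n\ge3$ we assume that $M$ is directional. This covers all finite sums of convex even functions of the vectors $\partial_iu$, of the gradients $\nabla u_j$, and of $|Du+Du^T|$.

The question comes from the work of H. T. Nguyêñ and D. Pączka [12]. They study Clarke's generalized gradient of $\int g(x,u)\,dx$ on a non-solid Orlicz space $L^Q(\Omega,\mathbb R^m)$, under a growth condition expressed through $Q$ [12, Corollary 5.2]. To apply such a result to a Dirichlet inclusion, one has to embed the energy space into $L^Q$, and the best $Q$ decides which nonlinearities are allowed. Their planar application [11] uses the solid space generated by $\exp(\alpha^2)-1$. For systems with a non-solid energy the best $Q$ has, to our knowledge, not been identified.

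On $\mathbb R^n$, under the above assumptions including $\Delta_2$, the answer is as follows. For $\ell\in\mathbb R^m$ put
$$S_t(\ell)=\{(\ell\cdot v)\,a:\ M(v\otimes a)\le t\}\subset\mathbb R^n .$$
Then $\|u\|_{L^Q}\le C\|Du\|_{L^M}$ holds if and only if, for some $c>0$, all $\ell$ and all $T>0$,
$$\sup\{\ell\cdot v: Q(v)\le T\}\ \ge\ c\Big(\int_0^T\Big(\frac{|S_t(\ell)|}{t}\Big)^{\frac1{n-1}}\frac{dt}t\Big)^{\frac{n-1}n}.\tag{0.1}$$
On a bounded set, packing radii of $S_t(\ell)$ replace its volume. That bounded sets can behave differently is known for scalar power energies [8].

For $m=1$ the sharp isotropic embedding is due to A. Cianchi [5]. Fully anisotropic scalar embeddings were obtained by N. S. Trudinger [15], V. S. Klimov [9] and Cianchi [6]. The Sobolev conjugate of [6] is optimal for the class of energies with prescribed volumes of sublevel sets (see [1, Section 2.4]), and (0.1) reduces to it when $m=1$. For vector functions, optimal targets are known when the energy depends on the length of the symmetric gradient [2] or of an elliptic canceling operator [3]; those targets are solid. The results of [2, 3, 5, 6] need neither $\Delta_2$ nor $\nabla_2$, so ours do not contain their endpoint cases. Non-solid energies in one independent variable are treated in [4].

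The scalar proofs rest on symmetrization and truncation, which do not respect a general matrix energy. Applying them to each $\ell\cdot u$ separately can give a power where the true integrability is exponential (Example 4.1). Our main tool is Lemma 2.1, which estimates a product of boundedly many differences of $\ell\cdot u$ with constants independent of the norm put on $Du$. In the plane it comes from a superposition of Cauchy transforms in varying complex structures. In the directional case it comes from a hyperplane arrangement.

Three ingredients are borrowed. Replacing convex bodies by parallelotopes is the basic device of Nguyêñ's theory of non-solid spaces [10, 12]. Testing $Du$ against rank-one functionals goes back at least to M. J. Strauss [14]. Adjugates of symbols are used, for instance, by J. Van Schaftingen [16].

Section 1 fixes the terminology, and Section 2 treats a single sublevel set of $M$. Section 3 contains the main theorems. Section 4 gives examples and shows that neither $\nabla_2$ nor, for the formulas, the structural assumption can be omitted. The non-directional case in dimensions $n\ge3$ remains open. Section 5 returns to integral functionals and Dirichlet inclusions.

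## 1. Terminology and auxiliary facts

Throughout, $n\ge2$ and $m\ge1$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $v\otimes a=va^T$, $|E|$ for Lebesgue measure, $E^\circ$ for the polar set, and $\|\cdot\|_B$ for the gauge of a symmetric convex body $B$. Ellipsoids are centred at $0$, and $\varrho(E)$ is the shortest semi-axis of $E$. The letters $c,C$ denote positive constants, and $\approx$ means equality up to such constants. In Section 2 they depend only on $m$, $n$ and the number $c_1$ below. In Section 3 they may also depend on $M$ and $\Omega$.

Let $M\colon\mathbb R^{m\times n}\to[0,\infty)$ be convex and even, vanishing only at $0$. Put $B_t=\{M\le t\}$ and $\|\cdot\|_t=\|\cdot\|_{B_t}$. Then $B_t\subset B_{2t}\subset 2B_t$. A symmetric convex body $B\subset\mathbb R^{m\times n}$ is called *directional* with constant $c_1$ if
$$\|\xi\|_B\le c_1\max\{y\cdot\xi\eta:\ y\otimes\eta\in B^\circ\}\qquad(\xi\in\mathbb R^{m\times n}).$$
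We call $M$ directional if all $B_t$ are directional with one constant. The following conditions will be used:

- $(\nabla_2)$ $M(k\xi)\ge 2kM(\xi)$ for some $k>1$ and all $\xi$;
- $(\Delta_2)$ $M(2\xi)\le kM(\xi)$ for some $k$ and all $\xi$;
- $(S)$ $n=2$, or $M$ is directional.

For a finite sum of convex even functions vanishing at $0$, the gauge of a sublevel set is equivalent to the maximum of the gauges of the summands. Hence $M$ is directional if each summand depends only on some $\xi\eta$, or only on some $\xi^Ty$, or (for $m=n$) only on $|\xi+\xi^T|\approx\max_{|\eta|=1}|\eta\cdot\xi\eta|$.

Condition $(\nabla_2)$ gives $B_{2kt}\subset kB_t$. By iteration, for some $\theta\in(0,1)$,
$$\|\xi\|_t\le C\,(M(\xi)/t)^\theta\quad\text{whenever } M(\xi)>t.\tag{1.1}$$
Condition $(\Delta_2)$ gives $2B_t\subset B_{kt}$, and therefore
$$B_t+B_{t/2}+\dots+B_{t/2^j}\subset CB_t\quad\text{for all } j.\tag{1.2}$$

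We treat two cases together. In the *whole-space case*, $\Omega=U=\mathbb R^n$ and $T_0=0$. In the *bounded case*, $\Omega$ is a nonempty bounded open set, $U=\mathbb B$ and $T_0=1$. Let $W^M(\Omega)$ consist of the compactly supported $u\in W^{1,1}(\mathbb R^n,\mathbb R^m)$ that vanish a.e. outside $\Omega$ and have finite Luxemburg norm $\|u\|:=\|Du\|_{L^M}$.

A *target function* is a convex, even, lower semicontinuous $Q\colon\mathbb R^m\to[0,\infty]$ with $Q(0)=0$. It is *admissible* if $\|u\|_{L^Q}\le C_Q\|u\|$ on $W^M(\Omega)$. The substitution $u\mapsto\rho^{-1}u(x_0+\rho\,\cdot)$ changes both sides by factors bounded in terms of $\rho$ and $n$. So in the bounded case we may assume $\Omega\subset U$ when proving an inequality, and $\Omega\supset U$ when testing one.

For a symmetric convex body $B$ and $\ell\in\mathbb R^m\setminus\{0\}$ put
$$S_B(\ell)=\{(\ell\cdot v)a: v\otimes a\in B\}=\{a:\ v\otimes a\in B\text{ for some $v$ with }\ell\cdot v=1\}.$$
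This is a compact, symmetric, star-shaped neighbourhood of $0$, usually not convex. Define $d_B(\ell,s)$ as follows:

- in the whole-space case, $d_B(\ell,s)=(s|S_B(\ell)|)^{1/n}$ for $s>0$;
- in the bounded case, for $0<s\le1$, $d_B(\ell,s)$ is the supremum of all $r$ such that $S_B(\ell)$ contains at least $1/s$ disjoint open balls of radius $r$.

For $B=B_t$ we write $S_t(\ell)$ and $d_t(\ell,s)$.

An ellipsoid $E$ is *adapted* to a set $S$ if $E\cap S$ contains a translate of $E/(2n)$. Every convex body $K$ with $0\in K\subset S$ lies in an adapted ellipsoid. Indeed, John's theorem gives $z+E'\subset K\subset z+nE'$, and we take $E=2nE'$.

## 2. Auxiliary lemmas

Fix $B$ and $\ell\neq0$, and write $S=S_B(\ell)$.

Suppose for the moment that $B$ is an ellipsoid, so that $\|\xi\|_B=|L\xi|$ for a linear isomorphism $L\colon\mathbb R^{m\times n}\to\mathbb R^{mn}$. The matrix $A(a)$ given by $A(a)y=L(y\otimes a)$ is linear in $a$ and injective for $a\ne0$. Put
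$$q=\det(A^TA),\qquad V=\operatorname{adj}(A^TA)\,\ell,\qquad Y=AV,\qquad\sigma=Y/q .$$
The polynomials $q,V,Y$ are homogeneous of degrees $2m$, $2m-2$, $2m-1$. Since $A^T\sigma=\ell$, we have $\ell\cdot y=\sigma\cdot Ay\le|\sigma||Ay|$, with equality for $y=V$. Consequently
$$S\setminus\{0\}=\{a\neq 0:|\sigma(a)|\ge1\},\qquad \|V(a)\otimes a\|_B\le\ell\cdot V(a)\quad(a\in S).\tag{2.1}$$

Let $\tau_hf=f(\cdot+h)$ and $\Delta_h=I-\frac12\tau_h-\frac12\tau_{-h}=\frac12(I-\tau_h)(I-\tau_{-h})$.

**LEMMA 2.1.** *Suppose that $n=2$ or that $B$ is directional. Then there are $J\le C$ ellipsoids $E_1,\dots,E_J$ adapted to $S$ such that:*

1) *$S\subset C(E_1\cup\dots\cup E_J)$;*

2) *if $r>0$ and $h_j\in rE_j^\circ$ for all $j$, then there is a probability measure $\nu$ for which every compactly supported $u\in W^{1,1}$ satisfies*
$$|\Delta_{h_1}\cdots\Delta_{h_J}(\ell\cdot u)|\le Cr\;\nu*\|Du\|_B\quad\text{a.e.}\tag{2.2}$$

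*Proof.* By mollification it suffices to consider smooth $u$. We may replace $B$ by any symmetric convex body $B'$ with $B'\subset B\subset CB'$. Steps 2.1–2.2 treat the directional case, and Steps 2.3–2.5 the plane.

*Step 2.1: the ellipsoids in the directional case.* Choose $mn$ rank-one elements $\ell_k\otimes\eta_k$ of $B^\circ$ whose determinant has maximal modulus. By Cramer's rule, every rank-one element of $B^\circ$ is a combination of them with coefficients in $[-1,1]$. So, after rescaling, we may assume that
$$\|\xi\|_B=\max_k|\ell_k\cdot\xi\eta_k| .$$

The $\ell_k$ span $\mathbb R^m$. The hyperplanes $\ell_k^\perp$ therefore cut $\mathbb R^m$ into pointed polyhedral cones, which have at most $C$ extreme rays altogether. Let $v_1,\dots,v_J$ be the points where these rays meet $\{\ell\cdot v=1\}$.

A vector $v$ with $\ell\cdot v=1$ is a sum of at most $m$ vectors on extreme rays of a cone containing it. Each $\ell_k$ has constant sign on this cone, and $\ell$ is at least $1/m$ on one of the summands. Hence there is an index $j$ with
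$$|\ell_k\cdot v_j|\le m\,|\ell_k\cdot v|\quad\text{for all }k.\tag{2.3}$$
Put $z_{jk}=(\ell_k\cdot v_j)\eta_k$ and
$$\Sigma_j=\{a:v_j\otimes a\in B\}=\{a:|z_{jk}\cdot a|\le1\text{ for all }k\}.$$
Then $\Sigma_j\subset S$, and (2.3) gives $S\subset m\bigcup_j\Sigma_j$. Any adapted ellipsoids $E_j\supset\Sigma_j$ satisfy 1).

*Step 2.2: the differences in the directional case.* Since $h_j\in r\Sigma_j^\circ$, we can write $h_j=\sum_k\lambda_{jk}z_{jk}$ with $|\lambda_{jk}|\le r$. By telescoping, $I-\tau_{h_j}$ is a sum of translates of the operators $I-\tau_{\lambda_{jk}z_{jk}}$. Thus $\Delta_{h_1}\cdots\Delta_{h_J}$ is a combination, with total weight at most $C$, of translates of products
$$P=\prod_{j=1}^J\big(I-\tau_{\lambda_{jk_j}z_{jk_j}}\big).$$

Fix such a product and put $\gamma_j=\ell_{k_j}\cdot v_j$. If some $\gamma_j$ is zero, then $P=0$. Otherwise (2.3) gives $|\ell\cdot v|\le m\max_j|\ell_{k_j}\cdot v/\gamma_j|$ for all $v$. By the Hahn–Banach theorem,
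$$\ell=\sum_j\mu_j\,\ell_{k_j}/\gamma_j,\qquad\sum_j|\mu_j|\le m .$$
Apply the $j$-th factor of $P$ to the $j$-th term. With $h=\lambda_{jk_j}\gamma_j\eta_{k_j}$,
$$\big|(I-\tau_h)(\ell_{k_j}\cdot u/\gamma_j)(x)\big|\le r\int_0^1\|Du(x+\lambda h)\|_B\,d\lambda .$$
The remaining factors are bounded combinations of translations, and (2.2) follows.

*Step 2.3: a Cauchy representation in the plane.* Let $n=2$. By John's theorem we may assume that $B$ is an ellipsoid. The polynomial $q(z,1)$ has degree $2m$ and no real zeros. Let $z_j=x_j+iy_j$, $j=1,\dots,m$, be its zeros with $y_j>0$.

Let $\Gamma$ be the oriented boundary of the union of the discs $\{|z-z_j|<y_j/2\}$. Split it into disjoint, possibly empty, parts $\Gamma_j\subset\{|z-z_j|=y_j/2\}$. The rational function $\sigma(z,1)$ is real on $\mathbb R$ and vanishes at infinity, so it is the sum of its principal parts. By the residue theorem and homogeneity,
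$$\sigma=\sum_{j=1}^m\sigma_j,\qquad\sigma_j(a)=\frac1\pi\operatorname{Im}\int_{\Gamma_j}\frac{\sigma(z,1)}{a_1-za_2}\,dz .$$
Put $\Lambda_jb=(y_jb_1+x_jb_2,\,b_2)$ and substitute $z=x_j+y_j\omega$. Then $(z,1)=\Lambda_j(\omega,1)$ and
$$\sigma_j(\Lambda_jb)=\frac1\pi\operatorname{Im}\int\frac{\sigma(z,1)}{b_1-\omega b_2}\,d\omega,\tag{2.4}$$
where $\omega$ runs over a part of the fixed circle $|\omega-i|=1/2$.

We claim that
$$|\sigma(z,1)|\le C\delta_j\quad(z\in\Gamma_j),\qquad\text{where }\ \delta_j:=\frac{\max_{\mathbb B}|Y\circ\Lambda_j|}{\max_{\mathbb B}q\circ\Lambda_j}.\tag{2.5}$$
All norms on polynomials of a given degree are equivalent, so $|Y(z,1)|\le C\max_{\mathbb B}|Y\circ\Lambda_j|$. For the denominator, note that for every $k$
$$|z-z_k|\ge y_k/2\ge(\operatorname{Im}z-|z-z_k|)/2 .$$
Hence $|z-\bar z_k|\ge|z-z_k|\ge\frac13\operatorname{Im}z\ge y_j/6$. If $x$ is real and $|x-x_j|\le y_j$, then $|x-z|\le3y_j$. Comparing linear factors gives $q(x,1)\le19^{2m}|q(z,1)|$. By equivalence of norms again, $\max_{\mathbb B}q\circ\Lambda_j\le C|q(z,1)|$, which proves (2.5).

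*Step 2.4: the ellipses.* The Lipschitz constant of $Y\circ\Lambda_j$ on $\mathbb B$ is at most $C\max_{\mathbb B}|Y\circ\Lambda_j|$. So $|Y\circ\Lambda_j|$ is at least half of this maximum on a disc $\mathbb B'\subset\mathbb B$ of radius $c$, and there $|\sigma\circ\Lambda_j|\ge\delta_j/2$. By (2.1), $S$ contains $\frac12\delta_j\Lambda_j\mathbb B'$. Being star-shaped, it also contains the convex hull of this set and $0$. Let $E_j$ be an adapted ellipse containing that hull. By symmetry,
$$E_j\supset c\,\delta_j\Lambda_j\mathbb B.\tag{2.6}$$
By (2.4)–(2.5), $|\sigma_j(\Lambda_jb)|\le C\delta_j/|b|$. If $a\in S\setminus\{0\}$, then $|\sigma_j(a)|\ge1/m$ for some $j$, and so $a\in C\delta_j\Lambda_j\mathbb B\subset CE_j$. This is 1), with $J=m$.

*Step 2.5: the differences in the plane.* We have $\widehat{LDu}=iA\hat u$ and $A^T\sigma=\ell$. Hence $\ell\cdot u=\sum_jf_j$, where $\hat f_j=-i\sigma_j\cdot\widehat{LDu}$.

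Use the coordinates $x'=\Lambda_j^Tx$, which are dual to $b$. By (2.4)–(2.5), $f_j=k_j*LDu$, where $k_j$ is a superposition, of total weight at most $C\delta_j$, of the Cauchy kernels $(x'_2+\omega x'_1)^{-1}$ and their conjugates. Therefore
$$|k_j(x')|\le C\delta_j|x'|^{-1},\qquad|\nabla^2k_j(x')|\le C\delta_j|x'|^{-3}.$$
The shift $h_j$ becomes $h'=\Lambda_j^Th_j$, and $|h'|\le Cr/\delta_j$ by (2.6). Using the first kernel bound for $|x'|\le2|h'|$ and the second elsewhere, we get $\|\Delta_{h'}k_j\|_1\le C\delta_j|h'|\le Cr$. Thus $|\Delta_{h_j}f_j|\le Cr\,\nu_j*\|Du\|_B$ for a probability measure $\nu_j$. Applying the other differences and summing over $j$ gives (2.2). ∎

The next lemma shows that one number measures both the error of smoothing at volume $s$ and the height of a bump of volume $s$.

**LEMMA 2.2.** *Let $B$ be as in Lemma 2.1, let $s>0$ ($s\le1$ in the bounded case), and put $d=d_B(\ell,s)$.*

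1) *There is a function $\phi$ with compact support in $CU$, $\|\phi\|_1\le C$ and $\|\phi\|_\infty\le C/s$, such that for every $u\in W^{1,1}$ with compact support in $U$, $f=\ell\cdot u$ and $1\le p\le\infty$,*
$$\big\|(|f-\phi*f|-Cd)_+\big\|_p\le Cd\,\big\|(\|Du\|_B-1)_+\big\|_p.\tag{2.7}$$

2) *There is a smooth $w$ with compact support in $U$ such that*
$$Dw\in B,\qquad|\operatorname{supp}w|\le s,\qquad\ell\cdot w(0)\ge cd,\qquad|\{\ell\cdot w\ge cd\}|\ge cs .$$

*Proof.* Take the $E_j$ from Lemma 2.1. Put $r_j=(s|E_j|)^{1/n}$ in the whole-space case, and $r_j=\min\{(s|E_j|)^{1/n},\varrho(E_j)\}$ in the bounded case.

*Step 2.6: $d\approx\max_jr_j$.* In the whole-space case this follows from $|S|\approx\max_j|E_j|$.

In the bounded case, $S$ contains a rectangular box with sides at least $cr_j$ and volume at least $cr_j^n/s$, so $d\ge cr_j$. Conversely, let $S$ contain at least $1/s$ disjoint balls of radius $r$. Each has at least $1/J$ of its volume in some $CE_j$, and one index $j$ serves at least $1/(Js)$ of the balls. Hence $|E_j|\ge cr^n/s$. Since $E_j$ lies in a slab of width $2\varrho(E_j)$, also $\varrho(E_j)\ge cr$. Thus $r\le Cr_j$.

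*Step 2.7: proof of 1).* Call $j$ *near* if $r_j=(s|E_j|)^{1/n}$, and *far* otherwise. For near $j$, let $\phi_j$ be the uniform probability density on $r_jE_j^\circ$, a set of measure $s|\mathbb B|^2$. Define $\phi$ by
$$I-\phi*{}=\prod_{j\text{ near}}(I-\phi_j*{}).$$
Then $\phi$ satisfies the stated norm bounds. In the bounded case $r_jE_j^\circ\subset\mathbb B$, so $\phi$ is supported in $J\mathbb B$ and $f_0=f-\phi*f$ is supported in $(J+1)\mathbb B$.

Far indices occur only in the bounded case. For far $j$, choose $h_j$ along the longest axis of $E_j^\circ$, with $|h_j|=2\cdot3^j(J+1)$. Then $h_j\in Cr_jE_j^\circ$. Every nontrivial combination of these vectors with coefficients $0,\pm1$ is longer than $2(J+1)$. Hence $\prod_{j\text{ far}}\Delta_{h_j}f_0$ coincides with $f_0$ on the support of $f_0$.

The function $\prod_{j\text{ far}}\Delta_{h_j}f_0$ is the average of $\Delta_{h_1}\cdots\Delta_{h_J}f$ over $h_j\in r_jE_j^\circ$, $j$ near. By (2.2) and Step 2.6, each of the averaged functions satisfies (2.7) in place of $f-\phi*f$. The left side of (2.7) is convex, so the average satisfies it too, and hence so does $f_0$.

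*Step 2.8: proof of 2).* Choose $j$ with $r_j$ maximal and write $E=E_j=\Lambda\mathbb B$. Enlarging $B$ by a bounded factor, we may assume that it is an ellipsoid; $E$ remains adapted. So $\Lambda^{-1}S$ contains a closed ball $\mathbb B'\subset\mathbb B$ of radius $1/(2n)$.

Put $V_\Lambda(b)=V(\Lambda b)$ and $X(b)=V(\Lambda b)\otimes\Lambda b$, and let $b_0$ maximize $\ell\cdot V_\Lambda$ on $\mathbb B'$. By (2.1), $\|X\|_B\le\ell\cdot V_\Lambda(b_0)$ on $\mathbb B'$. Hence every coefficient of the polynomial $X$ has $B$-norm at most $C\,\ell\cdot V_\Lambda(b_0)$.

Fix a smooth $\chi$ supported in the interior of $\mathbb B$ and equal to $1$ on $\frac12\mathbb B$. Put
$$\psi(y)=\chi(y)\frac{(b_0\cdot y)^{2m-2}}{(2m-2)!},\qquad w_0(x)=c\,\frac{(V_\Lambda(\partial)\psi)(\Lambda^Tx)}{\ell\cdot V_\Lambda(b_0)} .$$
The gradient $Dw_0$ is given by the same formula with $X$ in place of $V_\Lambda$, so $Dw_0\in B$ for small $c$. Moreover, $w_0$ is supported in $E^\circ$, and $\ell\cdot w_0=c$ on $\frac12E^\circ$.

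Let $r=c'r_j$ with $c'$ small. The function $rw_0(x/r)$ is supported in the box $\Pi$ circumscribed about $rE^\circ$ along its axes. We have $|\Pi|\le s$, and in the bounded case $\operatorname{diam}\Pi\le1/2$. Tile $\mathbb R^n$ by translates of $\Pi$. Choose tiles inside $U$, including $\Pi$, with total measure between $cs$ and $s$. In the bounded case this is possible because $s\le1$ and the tiles inside $\mathbb B$ cover $\frac12\mathbb B$. Placing a copy of $rw_0(x/r)$ in each chosen tile gives $w$. ∎

## 3. Sobolev embeddings into non-solid Orlicz spaces

For $T>0$, call $w$ a *$T$-test map* if it is Lipschitz, has compact support in $U$, and satisfies
$$M(Dw)\le T\ \text{ a.e.},\qquad\int M(Dw)\,dx\le1 .$$
Let $K_T$ be the closure of the set of values $w(0)$ of $T$-test maps. Put
$$\kappa_T(\ell)=\sup_{v\in K_T}\ell\cdot v,\qquad N(v)=\inf\{T>0:v\in K_T\}.$$
Each $K_T$ is a symmetric neighbourhood of $0$, possibly unbounded. Convexity of $M$ gives $\lambda K_T\subset K_{\lambda T}$ and $\lambda K_T+(1-\lambda)K_{T'}\subset K_{\lambda T+(1-\lambda)T'}$ for $0<\lambda<1$. Hence $N$ is a target function and $\{N\le T\}=K_T$.

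**THEOREM 3.1.** *Let $\Omega$ be $\mathbb R^n$ or a nonempty bounded open set.*

1) *If $(\nabla_2)$ holds, then $N$ is admissible.*

2) *If $(S)$ holds, then there is $c>0$ such that every target function $Q$ with $\|u\|_{L^Q}\le\|u\|$ on $W^M(\Omega)$ satisfies*
$$Q(cv)\le\max\{T_0,N(v)\}\qquad(v\in\mathbb R^m).$$

*Thus, under $(\nabla_2)$ and $(S)$, $L^N(\Omega,\mathbb R^m)$ is the smallest Orlicz target for $W^M(\Omega)$.*

*Proof. Step 3.1: admissibility.* Let $u$ have compact support in $U$, put $F=M(Du)$, and assume $\int F\le1$. We claim that
$$|\{\ell\cdot u>4\}|\le\int_{\{F>T\}}\|Du\|_T\,dx\qquad(\ell\in K_T^\circ).\tag{3.1}$$
Suppose that $Z=\{\ell\cdot u>4\}$ has larger measure, and put
$$w(x)=\frac1{4|Z|}\int_Zu(2x+y)\,dy .$$
Then $w$ has compact support in $U$, and
$$\|Dw\|_T\le\frac12\Big(1+\frac1{|Z|}\int_{\{F>T\}}\|Du\|_T\Big)\le1 .$$
By Jensen's inequality $\int M(Dw)\le1$. So $w(0)\in K_T$ while $\ell\cdot w(0)>1$, a contradiction.

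In the compact set $K_T^\circ$ choose a basis of its span with maximal determinant. Every element of $K_T^\circ$ has coefficients in $[-1,1]$ with respect to this basis. Applying (3.1) to the basis vectors and their negatives, and then (1.1), we obtain
$$|\{N(u/4m)>T\}|=|\{u\notin4mK_T\}|\le C\int_{\{F>T\}}(F/T)^\theta dx .$$
Integration over $T\in(0,\infty)$ gives $\int N(u/4m)\le C\int F\le C$. Assertion 1) follows by convexity.

*Step 3.2: optimality.* Fix $T>0$ with $T\ge T_0$, and $\ell\ne0$. Put $\omega=\sup\{\ell\cdot v:Q(v)\le T\}$ and $d=d_T(\ell,1/T)$. Every $T$-test map satisfies $\int Q(w)\le1$. We use Lemma 2.2 with $B=B_T$ and $s=1/T$.

The map from part 2) of that lemma is a $T$-test map. On a set of measure at least $c/T$ it satisfies $\ell\cdot w\ge cd$, and at some point of this set $Q(w)\le CT$. Hence $d\le C\omega$.

Now let $w$ be any $T$-test map. By (2.7) with $p=\infty$ and by continuity,
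$$\ell\cdot w(0)\le\ell\cdot(\phi*w)(0)+Cd .$$
Let $C_1$ be a constant with $\|\phi\|_1\le C_1$ and $\|\phi\|_\infty\le C_1T$. Jensen's inequality gives
$$Q\big((\phi*w)(0)/C_1\big)\le\frac1{C_1}\int|\phi(-y)|\,Q(w(y))\,dy\le T .$$
Hence $\ell\cdot w(0)\le C\omega$. By separation, $K_T\subset C\{Q\le T\}$, which is 2). ∎

We now compute $N$. Given $T>0$ with $T\ge T_0$, put $t_k=2^{-k}T$, where $k$ runs over the integers $k\ge0$ with $t_k\ge T_0$. For $\ell\neq0$ define
$$H_T(\ell)=\sup\Big\{\sum_kd_{t_k}(\ell,s_k):\ s_k>0,\ \sum_kt_ks_k\le1\Big\}.\tag{3.2}$$
In the bounded case this is the ball-packing formula. In the whole-space case, the duality of $\ell^n$ and $\ell^{n/(n-1)}$ and the inclusions $S_t\subset S_{2t}\subset2S_t$ give
$$H_T(\ell)=\Big(\sum_k\Big(\frac{|S_{t_k}(\ell)|}{t_k}\Big)^{\frac1{n-1}}\Big)^{\frac{n-1}n}\approx\Big(\int_0^T\Big(\frac{|S_t(\ell)|}t\Big)^{\frac1{n-1}}\frac{dt}t\Big)^{\frac{n-1}n}.\tag{3.3}$$
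The value $\infty$ is allowed.

**THEOREM 3.2.** *Suppose that $(S)$ holds. If $M$ satisfies $(\nabla_2)$, then $\kappa_T(\ell)\le CH_T(\ell)$. If $M$ satisfies $(\Delta_2)$, then $\kappa_T(\ell)\ge cH_T(\ell)$. The constants do not depend on $T$ or $\ell$.*

*Proof. Step 3.3: choice of volumes.* Assume $(\nabla_2)$. Let $w\neq0$ be a $T$-test map, $f=\ell\cdot w$, and $F=M(Dw)+T_0\mathbf 1_{\mathbb B}$. Choose $p>1$ with $\alpha:=p\theta<1$, and put
$$s_k=c\int\min\{(F/t_k)^\alpha,(F/t_k)^2\}\,dx .$$
Summing two geometric series under the integral shows that $\sum_kt_ks_k\le1$ if $c$ is small. By the definition of $s_k$ and by (1.1),
$$2^\alpha s_k\le s_{k+1}\le4s_k,\qquad\int(\|Dw\|_{t_k}-1)_+^p\,dx\le Cs_k .$$
Put $D_k=d_{t_k}(\ell,s_k)$, so that $\sum_kD_k\le H_T(\ell)$.

*Step 3.4: the upper bound.* Let $P_k$ be convolution with the kernel given by Lemma 2.2 for $B_{t_k}$ and $s_k$. By (2.7), $(I-P_k)f$ is the sum of a function bounded by $CD_k$ and a function of $L^p$-norm at most $CD_ks_k^{1/p}$. The kernels of $P_{k\pm1}$ have $L^1$-norm at most $C$ and $L^{p'}$-norm at most $Cs_k^{-1/p}$. Hence
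$$\|P_{k\pm1}(I-P_k)f\|_\infty\le CD_k .$$
The kernels are scalar, so the operators commute, and
$$P_k-P_{k+1}=P_k(I-P_{k+1})-P_{k+1}(I-P_k).$$
Also $\|(I-P_0)f\|_\infty\le CD_0$, because $\|Dw\|_T\le1$. Telescoping gives, for every index $j$,
$$\|f\|_\infty\le C\sum_{k\le j}D_k+\|P_jf\|_\infty\le CH_T(\ell)+C\|f\|_1/s_j .$$

In the whole-space case $s_j\to\infty$, and the last term disappears. In the bounded case take the last index $j$. Then $1\le t_j<2$ and $s_j\ge c$. Poincaré's inequality and the bound $|\xi|\le C(1+M(\xi))$ give $\|f\|_1\le C|\ell|$. Since $S_1(\ell)\supset c|\ell|\mathbb B$, we have $|\ell|\le CD_j$. In both cases $\ell\cdot w(0)\le CH_T(\ell)$.

*Step 3.5: the lower bound.* Assume $(\Delta_2)$, and take numbers $s_k$ as in (3.2). For finitely many $k$, let $w_k$ be the map given by part 2) of Lemma 2.2 for $B_{t_k}$ and $s_k$. Put $w=\sum w_k$.

If $k$ is the least index with $x\in\operatorname{supp}w_k$, then (1.2) gives $Dw(x)\in CB_{t_k}$. Therefore
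$$M(Dw/C)\le T,\qquad\int M(Dw/C)\,dx\le\sum t_ks_k\le1 .$$
So $w/C$ is a $T$-test map, and $\ell\cdot w(0)\ge c\sum d_{t_k}(\ell,s_k)$. Taking suprema finishes the proof. ∎

**COROLLARY 3.3** (of Theorems 3.1–3.2). *Suppose that $(S)$, $(\nabla_2)$ and $(\Delta_2)$ hold. A target function $Q$ is admissible if and only if there is $c>0$ such that*
$$\sup\{\ell\cdot v:Q(v)\le T\}\ge cH_T(\ell)\qquad\text{for all }\ell\ne0\text{ and all positive }T\ge T_0 .$$

*Proof.* By Theorem 3.2 and separation, the condition says that $cK_T\subset\{Q\le T\}$ for these $T$ and some $c>0$. By Theorem 3.1 this is equivalent to admissibility. ∎

## 4. Examples and the role of the assumptions

**EXAMPLE 4.1** (plane strains with different exponents). Let $m=n=2$, let $\Omega$ be bounded, and let $1<p_0\le\min\{p_1,p_2,p_3\}$. Consider
$$M(\xi)=|\xi_{11}|^{p_1}+|\xi_{12}+\xi_{21}|^{p_2}+|\xi_{22}|^{p_3}+|\xi|^{p_0},$$
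and put
$$\alpha=\frac1{p_1},\qquad\beta=\max\Big\{\frac1{p_2},\ \frac1{2p_1}+\frac1{2p_3}\Big\}.$$

For $v=(1,y)$ the three strains of $v\otimes a$ are $a_1$, $a_2+ya_1$ and $ya_2$. Let $t\ge1$. The identity $a_2^2=a_2(a_2+ya_1)-a_1(ya_2)$ shows that $S_t(e_1)$ lies in a rectangle with sides $Ct^\alpha$ and $Ct^\beta$. Taking $y=0$, or $y=-a_2/a_1$ with $a_1\approx t^\alpha$, shows that it contains a rectangle with sides $ct^\alpha$ and $ct^\beta$. Hence
$$d_t(e_1,s)\approx\min\{(st^{\alpha+\beta})^{1/2},t^\alpha,t^\beta\}.$$
By Corollary 3.3, the smallest Orlicz target for the component $u_1$ is:

- $L^r$ with $1/r=\min\{\alpha,\beta,(\alpha+\beta-1)/2\}$, if $\alpha+\beta>1$;
- the space generated by $\exp(u_1^2)-1$, if $\alpha+\beta=1$;
- $L^\infty$, if $\alpha+\beta<1$.

The exponential case occurs, for instance, when $p_1=5/3$, $p_2\ge5/2$ and $p_3=5$. Pointwise, this energy controls no more than $|\nabla u_1|^{5/3}$ at infinity, so scalar embedding theorems give at best $u_1\in L^{10}$.

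**EXAMPLE 4.2.** Let $\Omega=\mathbb R^n$ and $M(Du)=\sum_i\Phi(\partial_iu)$. Here $\Phi$ is a Young function on $\mathbb R^m$ that satisfies $(\nabla_2)$ and $\Phi(\lambda v)\le\lambda^q\Phi(v)$ for $\lambda\ge1$, with some $q<n$. Then $S_t(\ell)$ is comparable to the ball of radius $\max\{\ell\cdot v:\Phi(v)\le t\}$. By (3.3), $K_T$ is comparable to $T^{-1/n}\{\Phi\le T\}$.

So the sublevel sets of $N$ have the same shapes as those of $\Phi$. In particular, if $\Phi$ is not equivalent to a sum of functions of the coordinates in any basis, then neither is $N$.

**PROPOSITION 4.3.** *Let $m\ge2$ and $n\ge3$. There is an $M$ satisfying $(\nabla_2)$ and $(\Delta_2)$ for which the condition of Corollary 3.3 does not imply admissibility, either on $\mathbb R^n$ or on any bounded open set.*

*Proof.* Put $p=n-3/4$, $q=4n$, and
$$\mathcal A\xi=(\xi_{13}-\xi_{11}-\xi_{22},\ \xi_{23}-\xi_{12}+\xi_{21}),\qquad M(\xi)=|\xi|^p+|\mathcal A\xi|^q .$$
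The symbol of $\mathcal A$ acts on $(v_1,v_2)$ as a symmetric matrix with eigenvalues $a_3\pm|(a_1,a_2)|$. So every $a\in S_t(e_1)$ satisfies $|a|\le t^{1/p}$ and $\big||a_3|-|(a_1,a_2)|\big|\le t^{1/q}$. Thus
$$|S_t(e_1)|\le C\min\{t^{n/p},\,t^{(n-1)/p+1/q}\}.$$
The first exponent is greater than $1$ and the second is less than $1$. By (3.3), $\sup_TH_T(e_1)<\infty$. The same holds in the bounded case, where $d_t(\ell,s)\le C(s|S_t(\ell)|)^{1/n}$. The conclusion of Corollary 3.3 would therefore give $\|u_1\|_\infty\le C\|u\|$. We refute this with the standard focusing wave.

Let $\Psi\colon\mathbb R^3\to\mathbb R^2$ solve the symmetric hyperbolic system $\mathcal AD\Psi=0$, with smooth compactly supported data at $x_3=0$ and $\Psi(0)=e_1$. The function $\Psi$ and its derivatives conserve their $L^2(\mathbb R^2)$-norms and solve the planar wave equation. So they are supported in $|(x_1,x_2)|\le C+|x_3|$ and are $O((1+|x_3|)^{-1/2})$ [13, Chapter I]. Consequently
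$$\int(|\Psi|+|D\Psi|)^r\,dx_1dx_2\le C_r(1+|x_3|)^{1-r/2}\qquad(r\ge2).$$

Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. For $R\ge1$ put
$$\Psi_R(x)=\Psi(x_1,x_2,x_3)\,\chi(x_3/R)\,\chi(x_4)\cdots\chi(x_n),$$
with zero components added if $m>2$. Since $p\ge9/4$,
$$\int|D\Psi_R|^p\le CR^{7/8},\qquad\int|\mathcal AD\Psi_R|^q\le CR^{2-3q/2}.$$
The functions $u_R(x)=\Psi_R(R^{3/2}x)$ thus satisfy
$$\int M(Du_R)\,dx\le C\big(R^{-1/4}+R^{2-3n/2}\big)\to0 .$$
By $(\Delta_2)$, $\|u_R\|\to0$. But $u_R(0)=e_1$, and the supports of $u_R$ shrink to a point. ∎

Every $M$ is directional when $m=1$. So Corollary 3.3 holds for *all* $M$ satisfying $(\nabla_2)$ and $(\Delta_2)$ exactly when $m=1$ or $n=2$.

**REMARK 4.4.** Condition $(\nabla_2)$ cannot be omitted from Theorem 3.1. On $\mathbb R^2=\mathbb C$ take $M(Du)=|\bar\partial u|+|Du|^2$. Cauchy's formula gives $|w(0)|^2\le C\|\bar\partial w\|_1\|\bar\partial w\|_\infty$, so $N(v)\ge c|v|^2$. The function $1/z$, cut off at $|z|\approx1$ and $|z|\approx R$, has bounded energy, while its $L^2$-norm tends to infinity with $R$. Hence $N$ is not admissible.

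## 5. Lipschitz integral functionals on non-solid Orlicz–Sobolev spaces

Let $\Omega$ be bounded. Let $g\colon\Omega\times\mathbb R^m\to\mathbb R$ be measurable in $x$ and locally Lipschitz in $v$, with $g(\cdot,0)\in L^1$. Put $G(u)=\int_\Omega g(x,u)\,dx$. We write $\partial_C$ for Clarke's generalized gradient, and $g^\circ$, $G^\circ$ for Clarke's derivatives [7]. By Young's inequality, the following is condition $(NM)$ of [12] written for the function $N$:

$(G)$ For every $R>0$ there are $a_R\in L^1(\Omega)$ and $b_R>0$ such that
$$|\zeta\cdot y|\le a_R(x)+b_R\big(N(v/R)+N(y)\big)$$
for almost all $x$, all $v,y\in\mathbb R^m$ and all $\zeta\in\partial_Cg(x,v)$.

**COROLLARY 5.1** (of Theorem 3.1). *Suppose that $(\nabla_2)$ and $(S)$ hold.*

1) *If $(G)$ holds, then $G$ is Lipschitz on each ball of $W^M(\Omega)$. Every element of $\partial_CG(u)$ has the form $y\mapsto\int\zeta\cdot y\,dx$, where $\zeta$ is a measurable selection of $\partial_Cg(\cdot,u(\cdot))$.*

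2) *If $g=g(v)$ is convex and even, and $G$ is bounded on each ball of $W^M(\Omega)$, then $(G)$ holds.*

*Proof. Step 5.1.* Given the embedding, part 1) follows by the argument of [7, Theorem 2.7.5] and [12, Lemma 3.1]. We include it because $N$ may take infinite values.

Let $\|u\|_{L^N}\le C_0\|u\|$. Take $\|y\|\le1/C_0$, $\lambda>0$ and $u'=u+\lambda y$. Lebourg's mean value theorem and the convexity of $N$ give
$$\frac{|g(x,u')-g(x,u)|}{\lambda}\le a_R+b_R\big(N(u/R)+N(u'/R)+N(y)\big).\tag{5.1}$$
Integration shows that $G$ is finite and Lipschitz on the ball of radius $R/C_0$.

Let $u_k\to u$ and $R>2C_0\|u\|$. Then $N(u_k/R)\le N(2u/R)+N(2(u_k-u)/R)$, and the last term tends to $0$ in $L^1$. So, along a subsequence converging a.e., (5.1) provides an integrable majorant for the difference quotients defining $G^\circ(u;y)$. Fatou's lemma and measurable selection give
$$G^\circ(u;y)\le\int g^\circ(x,u;y)\,dx=\max_{\zeta\in\mathcal Z}\int\zeta\cdot y\,dx ,$$
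where $\mathcal Z$ is the set of measurable selections of $\partial_Cg(\cdot,u(\cdot))$.

Condition $(G)$ with small constant vectors $y$ shows that $\mathcal Z$ has an integrable majorant. Being closed and convex, $\mathcal Z$ is weakly compact in $L^1$. For $y\in W^M(\Omega)$, condition $(G)$ also shows that $\int_{\{|y|\le k\}}\zeta\cdot y\to\int\zeta\cdot y$ uniformly on $\mathcal Z$. So the image of $\mathcal Z$ in $W^M(\Omega)^*$ is convex and weak* compact. By separation it contains $\partial_CG(u)$.

*Step 5.2.* In part 2), $Q=g-g(0)$ is a target function. Choose $\beta_R>0$ such that $\int Q(u)\le\beta_R$ whenever $\|u\|\le R$. Theorem 3.1, applied to $Q(R\,\cdot)/\beta_R$, gives
$$Q(v)\le\beta_R\big(1+N(v/(cR))\big),$$
with $c$ independent of $R$. If $\zeta\in\partial Q(v)$ and $cR\ge2$, then
$$\pm\zeta\cdot y\le Q(v\pm y)\le\beta_R\big(1+N(2v/(cR))+N(y)\big).$$
Since $R$ can be arbitrarily large, $(G)$ follows. ∎

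**COROLLARY 5.2.** *Suppose that $(\nabla_2)$, $(\Delta_2)$, $(S)$ and $(G)$ hold. Suppose also that for each $\varepsilon>0$ there is $a_\varepsilon\in L^1(\Omega)$ with $|g(x,v)|\le a_\varepsilon(x)+N(\varepsilon v)$. Then for all sufficiently small $|\lambda|$ the Dirichlet system*
$$-\operatorname{div}\Theta=\lambda\zeta,\qquad\Theta\in\partial M(Du),\qquad\zeta\in\partial_Cg(x,u)\quad\text{a.e. in }\Omega$$
*has a weak solution $u\in W^M(\Omega)$.*

*Proof.* Put $\mathcal E(u)=\int M(Du)\,dx$, and minimize $\mathcal E-\lambda G$ over the closed unit ball of $W^M(\Omega)$. By (1.1), a minimizing sequence has a subsequence converging weakly in $W^{1,1/\theta}$ and a.e. The functional $\mathcal E$ is lower semicontinuous along it. On the ball, $\int N(\varepsilon u)\le C_0\varepsilon$ for $\varepsilon\le1/C_0$. So the functions $g(\cdot,u)$ are uniformly integrable, and $G$ is continuous along the subsequence. Hence a minimizer $u$ exists.

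By $(\Delta_2)$, $\mathcal E=1$ on the unit sphere. If $2|\lambda|\sup_{\|u\|\le1}|G(u)|<1$, comparison with $0$ shows that $u$ is an interior point. Therefore $0\in\partial\mathcal E(u)-\lambda\,\partial_CG(u)$.

The convex functional $\int M$ is finite and continuous on $L^M$. By the convex chain rule and [12, Lemma 2.4], the elements of $\partial\mathcal E(u)$ have the form $y\mapsto\int\Theta\cdot Dy$ with $\Theta\in\partial M(Du)$ a.e. Corollary 5.1 supplies $\zeta$. ∎

In the exponential case of Example 4.1, these corollaries apply to every $g=g(x,v_1)$ as above whose generalized gradients are bounded by $C\exp(|v_1|^\gamma)$ with $0<\gamma<2$.
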